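# Every Multivariate Density Has a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Weights Clustering (AWC) defines a cluster as a set of points with no gap inside. Two points are separated by a gap if the balls around them share a smaller fraction of their mass than of their volume. We ask which distributions form a single cluster in this sense. On the line, the only such densities are the uniform densities on intervals. In dimension two or more there are none. No regularity of the density or of its support is assumed. For smooth densities on smooth bounded domains, including the uniform law on a ball that is used to calibrate AWC, gaps occur at every small radius. A threshold that keeps all tests of the procedure from rejecting must then grow linearly in the sample size. Away from the boundary, in contrast, concave densities have no gaps in any dimension.

*AMS Subject Classification:* Primary 62H30. Secondary 62G10, 28A75.

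## 1 Introduction

A nonparametric clustering method needs a population notion of a cluster. *Density-based* methods use connected components of level sets [7]. For *sum-of-norms* clustering, the population clusters were characterized in [4]. Efimov, Adamyan and Spokoiny [5] proposed a local notion. Their AWC procedure tests pairs of neighboring balls for a gap, and keeps points together as long as no gap is found.

The theory of AWC rests on a *propagation* property: on homogeneous data, a threshold of order $\log n$ should prevent all tests from rejecting. Theorem 3.1 of [5] states this for linear densities and for univariate concave densities. Its proof tacitly takes both balls to lie inside the support. Besold and Spokoiny [1] prove propagation for an adjusted test near manifolds without boundary, and point to the lack of results at the boundaries of clusters. (As we recall, a later version of [1] shows that Lebesgue measure on a half-space has no gap. We do not use this.) It does not seem to have been asked which densities satisfy all the null hypotheses that AWC tests.

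The closest geometric results concern measures or sets for which the masses of balls satisfy an *equality*, such as uniform measures [10] and uniformly dense domains [3, 9]. Here there is only an inequality, and both the density and its support are unknown.

The contributions of this paper are as follows.

1. We determine all probability densities without a gap. In dimension $p\ge2$ there are none.
2. For smooth densities on smooth bounded domains we find gaps at every small radius.
3. We deduce that propagation on the whole support of such a density requires a threshold of order $n$.
4. We extend the inequality behind propagation for concave densities from $p=1$ to all dimensions, and give a corrected inequality that holds up to the boundary.

Section 2 recalls the procedure and Section 3 states the results. Section 4 contains the proofs, apart from one regularity lemma which is proved in the Appendix.

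## 2 Clustering by tests of "no gap"

Let $X_1,\dots,X_n$ be i.i.d. from a probability measure $\mu$ on $\mathbb R^p$ with density $f$ and closed support $S$. We write $B(x,h)$ for the open Euclidean ball and $|A|$ for volume.

### 2.1 The gap coefficient

For $x,y\in S$, $h>0$ and $t=|x-y|/h$, put
$$
\theta(x,y,h)=\frac{\mu(B(x,h)\cap B(y,h))}{\mu(B(x,h)\cup B(y,h))},
\qquad
q(t)=\frac{|B(x,h)\cap B(y,h)|}{|B(x,h)\cup B(y,h)|}.
$$
The null hypothesis in [5] is $\theta\ge q$. Accordingly, a **gap of radius $h$** is a pair $x,y\in S$ with $t<1$ and $\theta(x,y,h)<q(t)$. Let $\mathcal R(f)$ be the set of radii of gaps. It is open by continuity.

### 2.2 The procedure

AWC uses increasing radii $h_k$ with $h_{k+1}\le bh_k$, where $b<2$, a threshold $\lambda>0$, and a fixed integer $n_0$. Let $r_i$ be the first radius within which $X_i$ has $n_0$ neighbors. The initial weights are $w_{ij}=\mathbf 1(|X_i-X_j|\le\max(r_i,r_j))$.

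Step $k$ treats the pairs with $|X_i-X_j|\le h_k$ and $r_i,r_j\le h_{k-1}$. From the preceding weights it computes
$$
N_\wedge=\sum_{l\ne i,j}w_{il}w_{jl},\qquad
N_\vee=N_\wedge+\sum_{l\ne i,j}\big\{w_{il}\mathbf 1(|X_l-X_j|>h_{k-1})+w_{jl}\mathbf 1(|X_l-X_i|>h_{k-1})\big\}.
$$
Let $\tilde\theta=N_\wedge/N_\vee$ and $q=q(|X_i-X_j|/h_{k-1})$. The test **rejects** if $\tilde\theta<q$ and $N_\vee\,\mathcal K(\tilde\theta,q)>\lambda$, where $\mathcal K$ is the Bernoulli Kullback–Leibler divergence. The new weight $w_{ij}$ is $0$ after a rejection and $1$ otherwise.

## 3 Properties of the "no gap" condition

### 3.1 Concave densities

Part (i) of the first result extends Lemma A.2 of [5] to every dimension.

**Theorem 3.1.** *Let $x,y\in S$ and $0<t<2$.*

*(i) If $f$ is concave on a convex set containing both balls, then $\theta(x,y,h)\ge q(t)$.*

*(ii) If $S$ is convex and $f$ is concave on $S$, then $\theta(x,y,h)\ge\big(\frac{2-t}{2+t}\big)^{p+1}$. The exponent cannot be reduced.*

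The containment in (i) matters. For $f(z)=2z$ on $[0,1]$, $h\le1/2$ and $0<t<1$, one has $\theta(0,th,h)=(1+t)^{-2}<\frac{2-t}{2+t}=q(t)$.

### 3.2 Densities without a gap

One might hope to avoid such gaps by a suitable support, or by a density that rises towards the boundary. Our main result excludes this.

**Theorem 3.2.** *A probability density on $\mathbb R^p$ has no gap if and only if $p=1$ and it is uniform on an interval.*

*For $p\ge2$, every density has gaps with arbitrarily small $t$. If $S$ is bounded, it has gaps with both $t$ and $h$ arbitrarily small.*

Finite mass and absolute continuity are both needed. Lebesgue measure has no gap. Neither does the uniform law on a segment in $\mathbb R^p$, since slicing parallel to $x-y$ gives $q(t)\le\frac{2-t}{2+t}$.

For regular densities more is true. The short proof of the next result also shows the mechanism behind Theorem 3.2.

**Theorem 3.3.** *Let $p\ge2$, let $S$ be the closure of a bounded domain with $C^2$ boundary, and let $f\in C^2(S)$. Then $\mathcal R(f)\supset(0,h_*)$ for some $h_*>0$.*

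### 3.3 Consequences for the threshold

**Theorem 3.4.** *Let $J\subset\mathcal R(f)$ be a compact interval. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $\lambda\le cn$, every sequence of radii, and every step $k$ with $h_{k-1}\in J$, either some test rejects before step $k$, or at least $cn^2$ tests reject at step $k$.*

By Theorem 3.2, every density in dimension $p\ge2$ admits a nondegenerate $J$, which a sufficiently fine sequence of radii cannot jump over. Under the conditions of Theorem 3.3 one can take $J=[h/2,h]$ for any $h<h_*$, and no admissible sequence jumps over it. In particular, propagation on the whole support fails with $\lambda=O(\log n)$ for the uniform law on a ball.

The constant $c$ may be small, and later steps may restore deleted weights. The theorem concerns the tests, and makes no assertion about the final partition.

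## 4 Proofs

We first pass to the limit $t\to0$ in the no-gap condition and study the resulting class of measures. The general tools are tangent measures, as in [10], and linearization by compactness, as in De Giorgi's regularity theory.

Let $\mathcal L$ be Lebesgue measure, $\omega=|B(0,1)|$, and $\hat z=z/|z|$. Let $\sigma$ be the uniform probability on the unit sphere and $\kappa=\int|u_1|\,d\sigma(u)$. Then $1-q(t)=p\kappa t+o(t)$. For a Radon measure $\mu$ put
$$
F(x,h)=\frac{\mu(B(x,h))}{\omega h^p},\qquad \mu^{x,r}(A)=r^{-p}\mu(x+rA).
$$
Convergence of measures is vague. Constants $C,c>0$ may change from line to line.

For $0<R\le\infty$, let $\mathcal G_R$ be the class of Radon measures such that
$$
\int\phi(|z|)\,|e\cdot\hat z|\,d\mu(x+z)\le\kappa\int\phi(|z|)\,F(x,|z|)\,dz \tag{4.1}
$$
for all $x\in S=\operatorname{supp}\mu$, all unit vectors $e$, and all $0\le\phi\in C_c(0,R)$.

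Inequality (4.1) passes to limits in $x$ and $\mu$. Every support point of a limit measure is a limit of support points, so $\mathcal G_R$ is closed. It is invariant under positive multiples, and $\mu\in\mathcal G_R$ implies $\mu^{x,r}\in\mathcal G_{R/r}$.

**Lemma 4.1.** *(i) If a density has no gap with $t<t_0$ and $h<R$, then $\mu\in\mathcal G_R$.*

*(ii) If $\mu\in\mathcal G_R$ and $x\in S$, then $F(x,\cdot)$ is locally Lipschitz and nonincreasing on $(0,R)$.*

*(iii) A probability measure in $\mathcal G_\infty$ has compact support.*

*Proof.* (i) By absolute continuity, Lebesgue density points of $S$ are dense in $S$. It suffices to treat such a point $x$. Given $e$, choose $y\in S$ with $s=|y-x|\to0$ and $(y-x)/s\to e$. For small $s$ and $h\in\operatorname{supp}\phi$,
$$
\mu(B(x,h)\triangle B(y,h))\le(1-q(s/h))\,\mu(B(x,h)\cup B(y,h)).
$$
Multiply by $\phi(h)/s$ and integrate in $h$. The left side becomes $\int s^{-1}\big|\int_{|z-x|}^{|z-y|}\phi\big|\,d\mu(z)$. Dominated convergence gives (4.1).

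(ii) Averaging (4.1) over $e$ gives $dM\le pM\,dh/h$ for $M(h)=\mu(B(x,h))$.

(iii) Let $\mu(B(0,a))\ge3/4$. For $x\in S$ with $|x|>a$, part (ii) gives $\frac34\le\frac14\big(\frac{|x|+a}{|x|-a}\big)^p$. This bounds $|x|$. ∎

Write $\Theta(x)=\lim_{h\downarrow0}F(x,h)\in(0,\infty]$ for $x\in S$. Fix $\chi_1\in C_c^\infty(B(0,2))$ that is a mixture of the uniform densities on $B(0,h)$, $1<h<2$, and put $\chi_s=s^{-p}\chi_1(\cdot/s)$. Then $\mu*\chi_s(x)$ is an average of $F(x,h)$ over $s<h<2s$.

The next lemma says that the decrease of $F(x,\cdot)$ controls, linearly, the whole even part of $\mu$ about $x$. It uses the classical inversion of the cosine transform [6, Chapter 3]. For some $N=N(p)$, every smooth even function $G$ on the sphere can be written as $G(u)=\int|e\cdot u|\,m(e)\,d\sigma(e)$, where $m$ is continuous, depends linearly on $G$, and satisfies $\|m\|_\infty\le C\|G\|_{C^N}$.

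**Lemma 4.2.** *Let $\mu\in\mathcal G_R$, $x\in S$ and $0\le a<b<R$. Suppose $|F(x,h)-c|\le\delta$ for $a<h\le b$. Then every smooth $\psi$ supported in $\{a\le|z-x|\le b\}$ satisfies*
$$
\Big|\int\big(\psi(z)+\psi(2x-z)\big)\,d(\mu-c\mathcal L)(z)\Big|\le C(p,b)\,\delta\,\|\psi\|_{C^N}.
$$

*Proof.* Take $x=0$ and $G(z)=\psi(z)+\psi(-z)$. Write $G(hu)=\int|e\cdot u|\,m(h,e)\,d\sigma(e)$ with $|m|\le K=C\|\psi\|_{C^N}$. Let $\zeta$ be the restriction of $\mu-F(0,|z|)\,dz$ to $\{a<|z|\le b\}$.

Inequality (4.1) compares two measures in the variable $h$, so it extends to nonnegative Borel $\phi$. Apply it with $\phi=(K\pm m(\cdot,e))\mathbf 1_{(a,b]}$ and average over $e$. This gives $\kappa K\zeta(1)\pm\zeta(G)\le0$. Moreover,
$$
-\zeta(1)=-\int_a^b\omega h^p\,\partial_hF(0,h)\,dh\le2\omega b^p\delta .
$$
Replacing $F$ by $c$ costs at most $C\delta\|\psi\|_\infty$. ∎

A *test kernel* is a function
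$$
\Psi(z)=\phi(|z|)\int|e\cdot\hat z|\,m(e)\,d\sigma(e)-p\kappa\int_{|z|}^\infty\phi(h)\frac{dh}h,
$$
where $0\le\phi\in C_c^\infty(0,1)$ and $m$ is a smooth probability density on the sphere. It is smooth and even, and has integral zero. If $\mu\in\mathcal G_1$, then $\mu*\Psi\le0$ on $S$ by (4.1).

**Lemma 4.3.** *Let $V\ge0$ be a Radon measure on an open set $D$. Suppose $V*\Psi\le0$ wherever it is defined, for all test kernels $\Psi$. Then $V$ is a continuous superharmonic function. With $\alpha=4/(p+3)$,*
$$
V(z)\ge V(y)\big(1-(|z-y|/r)^\alpha\big)\qquad\text{whenever }z\in B(y,r)\subset D. \tag{4.2}
$$

*Proof.* First let $V$ be smooth. Under $\kappa^{-1}|u_1|\,d\sigma$, the second moment of $u_1$ is $2/(p+1)$ and that of each other coordinate is $1/(p+1)$. In the unit ball each coordinate has second moment $1/(p+2)$. Letting $m$ concentrate at $e$ and shrinking $\phi$, Taylor's formula gives
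$$
\Delta V+(p+2)\,\partial_e^2V\le0\qquad\text{for every unit }e. \tag{4.3}
$$
Averaging over $e$ gives $\Delta V\le0$. With $e=(z-y)/|z-y|$, the operator in (4.3) annihilates $|z-y|^\alpha$. The maximum principle on the punctured ball gives (4.2).

Integrating (4.2) bounds $V(y)$ by $Cr^{-p}\int_{B(y,r)}V$. Then (4.2) gives a local $\alpha$-Hölder bound in terms of the same quantity. The general case follows by mollification. ∎

Condition (4.3) says that $V$ is a supersolution of Brustad's dominative operator [2] with exponent $p+4$. We call (4.2), applied along a chain of balls, the Harnack inequality.

The following lemma excludes porous supports. It is proved in the Appendix.

**Lemma 4.4.** *Let $\mu_k\in\mathcal G_{20}$ converge to $c\mathcal L$ on an open set $D$, where $c>0$. Then each compact subset of $D$ lies in the interior of $\operatorname{supp}\mu_k$ for all large $k$.*

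**Lemma 4.5.** *Let $\nu\in\mathcal G_\infty$ and $F_\nu(0,\cdot)\equiv c>0$. Then $\nu=c\mathcal L$, or $\nu=2c\mathcal L|_H$ for a half-space $H$ with $0\in\partial H$.*

*Proof.* By Lemma 4.2, $\nu$ has a density $g$ with $g(z)+g(-z)=2c$. Its support therefore satisfies $S\cup(-S)=\mathbb R^p$. Also $F(y,h)\to c$ as $h\to\infty$ for every $y$, so $F(y,\cdot)\ge c$ for $y\in S$.

Let $Z=S\cap(-S)$. Since $F(y,h)+F(-y,h)=2c$, we have $F(y,\cdot)\equiv c$ for $y\in Z$. Lemma 4.2 gives $g(z)+g(2y-z)=2c$, so $2y$ belongs to the closed group $P$ of periods of $g$. If $S=\mathbb R^p$, then $g\equiv c$.

Otherwise $Z^c$ is the disjoint union of the nonempty open sets $S^c$ and $-S^c$. Write $P$ as the direct sum of a subspace $E\neq\mathbb R^p$ and a discrete group. If $\dim E\le p-2$, the complement of $P/2$ is connected and dense, which would make $Z^c$ connected. Hence $E$ is a hyperplane. If $P=E$, then $Z\subset E$, and we obtain the half-space.

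In the remaining case $g$ is a periodic function of one coordinate, with mean $c$. Let $\gamma_s(|z|)$ be the $N(0,sI)$ density. By Fourier series, $g*\gamma_s-c$ decays exponentially as $s\to\infty$. For $y\in-S^c$, however, $F(y,\cdot)\ge c$ and $F(y,h)=2c$ for small $h$. Thus for $s\ge1$,
$$
g*\gamma_s(y)-c=\frac\omega s\int_0^\infty(F(y,h)-c)\,h^{p+1}\gamma_s(h)\,dh\ge c's^{-1-p/2},
$$
a contradiction. ∎

### Proof of Theorem 3.1

(i) Take $h=1$ and centers $\pm ae_1$, where $a=t/2$. Write $z=(s,z')$. Average $f$ over $s\mapsto-s$ and over orthogonal maps of $z'$. This preserves $\theta$. By concavity, it makes $f$ nonincreasing in $|s|$ and in $|z'|$ on the convex hull of the balls.

Put $\ell(s)=\sqrt{(1-s^2)_+}$. At $s\ge0$, the sections of the intersection and of the union have radii $\ell(s+a)$ and $\ell(s-a)$. Consider the uniform laws on the halves $s\ge0$ of these two sets. Let $T$ be the increasing map that takes the first $s$-marginal to the second.

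Since $\ell$ is log-concave, $\ell(s+a)/\ell(s-a)$ decreases, so $T(s)\ge s$. The part of the union beyond $s+2a$ has the same volume as the part of the intersection beyond $s$, so $T(s)\le s+2a$. Therefore $\ell(T(s)-a)\ge\ell(s+a)$. The Knothe-type map [8]
$$
(s,z')\mapsto\Big(T(s),\ \frac{\ell(T(s)-a)}{\ell(s+a)}\,z'\Big)
$$
takes the first uniform law to the second and does not increase $f$. So the mean of $f$ on the intersection is at least its mean on the union, which says $\theta\ge q$.

(ii) The homothety with center $(x+y)/2$ and ratio $\rho=\frac{2-t}{2+t}$ maps the union into the intersection. By concavity, the value of $f$ at the image of $z\in S$ is at least $\rho f(z)$. Hence $\theta\ge\rho^{p+1}$.

For sharpness, take $f\propto s$ on the cone $\{|z'|\le\varepsilon s,\ s\le3\}$. For $t<1$, we have $\theta(0,te_1,1)\to(1+t)^{-p-1}$ as $\varepsilon\to0$. Now compare the first-order terms at $t=0$. ∎

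### Proof of Theorem 3.2

Let $p=1$ and suppose there is no gap. The endpoints of a bounded component of $S^c$ would form a gap, with $h$ slightly larger than their distance. So $S=[a,b]$ by Lemma 4.1, and $f$ is concave by Lemma 4.3. Monotonicity of $F(a,\cdot)$ and $F(b,\cdot)$ shows that the mean of $f$ on $S$ is at most $\min(f(a+),f(b-))$. Hence $f$ is constant.

Conversely, let $f$ be uniform on an interval. On each side of $(x+y)/2$, the interval covers at least as large a fraction of the intersection as of the union. Thus $\theta\ge q$.

Now let $p\ge2$. By Lemma 4.1 and a dilation, it suffices to show that **no nonzero, compactly supported, absolutely continuous measure belongs to $\mathcal G_{20}$**. Suppose $\mu$ is such a measure. Put $\Omega=\operatorname{int}S$ and $d(z)=\operatorname{dist}(z,\partial S)$.

**Step 1. Normalization.** By compactness and monotonicity,
$$
F(x,h)\ge c_0>0\qquad(x\in S,\ h\le1). \tag{4.4}
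$$
At a Lebesgue point $x$ with $f(x)>0$ we have $\mu^{x,r}\to f(x)\mathcal L$, so $x\in\Omega$ by Lemma 4.4. We may thus take $f=0$ outside $\Omega$. On $\Omega$, Lemma 4.3 shows that $f=\Theta$ is continuous. Multiply $\mu$ by a constant so that $\inf_\Omega f=1$, and put
$$
v=(f-1)\mathbf 1_\Omega\ge0 .
$$
Lemma 4.3 applies to $v$ on $\Omega$. By (4.2), the set $U=\{z\in\Omega:v(z)=0\}$ is a union of components of $\Omega$.

We shall often use the following consequence of Lemma 4.4 and (4.4).

> (∗) Suppose $r_k\to0$ and $\mu^{y_k,r_k}\to c\mathcal L|_H$, with $H$ an open half-space. Then each compact subset of $H$ eventually lies in the rescaled $\Omega$, and each compact set disjoint from $\overline H$ eventually misses the rescaled $S$.

If $\Theta(x)<\infty$, Lemma 4.5 applies to every limit of $\mu^{x,r}$ as $r\to0$, with $c=\Theta(x)$. By Lemma 4.4 and $f\ge1$ on $\Omega$, the nonzero value of the limit density is at least $1$. Hence $\Theta\ge1/2$ on $S$. If $\Theta(x)=1/2$, then $x\in\partial S$ and every such limit has the form $\mathcal L|_H$.

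**Step 2. The boundary is flat where $f$ is almost minimal.** Suppose $z_k\in\Omega$, $z_k\to x$, $v(z_k)\to0$ and $d_k=d(z_k)\to0$. Let $y_k\in\partial S$ be nearest to $z_k$, and suppose $(z_k-y_k)/d_k\to e$. We claim that
$$
\Theta(x)=\tfrac12,\qquad \mu^{y_k,d_k}\to\mathcal L|_{\{z\cdot e>0\}}. \tag{4.5}
$$

Since $F(z_k,\cdot)\le f(z_k)\to1$, these measures are locally bounded. Let $\nu\in\mathcal G_\infty$ be a subsequential limit. On $B(e,1)$ we have $\nu\ge\mathcal L$, while $F_\nu(e,1)\le1$. So $\nu=\mathcal L$ on this ball. Hence $F_\nu(z,\cdot)\le1$ for $z\in B(e,1)$, and therefore also for $z=0$.

Any limit of $\nu^{0,r}$ as $r\to0$ agrees with $\mathcal L$ on $\{z\cdot e>0\}$. It cannot be $\mathcal L$ itself, for then a diagonal argument and Lemma 4.4 would give $y_k\in\Omega$. By Lemma 4.5, $\Theta_\nu(0)=1/2$. For fixed $h>0$ and $r\le1$, monotonicity gives
$$
F(x,r)=\lim F(y_k,r)\le\lim F(y_k,hd_k)=F_\nu(0,h)\le\tfrac12 .
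$$
Let $r\to0$ and use $\Theta(x)\ge1/2$. We get $\Theta(x)=1/2$ and $F_\nu(0,\cdot)\equiv1/2$. Lemma 4.5 now proves (4.5).

Such a sequence $z_k$ exists. If $U$ is empty, take a suitable subsequence of a minimizing sequence for $f$. Otherwise, approach the boundary of a component of $U$. So $\Theta$ takes the value $1/2$.

**Step 3. The excess $v$ does not concentrate at the boundary.** We show that, for some $C$ and $d_0>0$,
$$
X(z):=d(z)^{-p}\int_{B(z,4d(z))}v\ \le\ C\,v(z)\qquad(z\in\Omega,\ d(z)\le d_0). \tag{4.6}
$$

Fix $\tau\in(0,1/4)$, to be chosen below. By Step 2 there are $c_1>0$ and $d_0\le1$ with the following property. Suppose $v(z)\le c_1$ and $d(z)\le d_0$. Choose rescaled coordinates $y=(y',y_p)$ in which $z=e_p$ and a nearest boundary point is $0$. Then, within $B(0,20)$,
$$
\{y_p>\tau\}\subset\Omega\subset S\subset\{y_p>-\tau\}.
$$

For $\varepsilon>0$, let $A_\varepsilon$ be the supremum of $X/(v+\varepsilon)$ over the points of $\Omega$ with $d\le d_0$. Monotonicity of $F$ gives $X\le4^p\omega(1+v)$. Thus $A_\varepsilon<\infty$, and the ratio is at most $4^p\omega(1+1/c_1)$ where $v>c_1$.

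Now let $v(z)\le c_1$ and use the coordinates above. The function $\xi(y')=(49-|y'|^2)_+^3$ satisfies $\Delta\xi\ge-K^2\xi$ for some $K=K(p)$. Since $v$ is superharmonic, $I(s)=\int\xi(y')v(y',s)\,dy'$ satisfies $I''\le K^2I$ on $(\tau,10)$ in the sense of distributions. Comparison with multiples of $\sinh K(9-s)$ gives $I(s)\le CI(7)$ for $\tau<s\le7$. The Harnack inequality gives $I(7)\le Cv(z)$. Hence
$$
\int_{|y'|\le6}v(y',s)\,dy'\le C_1v(z)\qquad(\tau<s\le7), \tag{4.7}
$$
where $C_1$ depends only on $p$.

It remains to treat the layer $|y_p|\le\tau$. On $\Lambda=\{|y'|<5,\ 2\tau<y_p<3\tau\}$ we have $\tau\le d\le4\tau$. Each point of the layer within $B(z,4)$ belongs to $B(y,4d(y))$ for a set of $y\in\Lambda$ of volume at least $c\tau^p$. By Fubini's theorem and (4.7), the layer contributes at most
$$
C\tau^{-p}\int_\Lambda d(y)^pX(y)\,dy\le CA_\varepsilon\int_\Lambda(v+\varepsilon)\le C_2\tau A_\varepsilon\,(v(z)+\varepsilon),
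$$
where $C_2$ depends only on $p$. Choose $\tau$ with $C_2\tau\le1/2$. Then
$$
A_\varepsilon\le\max\{4^p\omega(1+1/c_1),\ 5C_1+A_\varepsilon/2\}.
$$
This bounds $A_\varepsilon$ independently of $\varepsilon$ and proves (4.6).

**Step 4. Vanishing to infinite order.** Let $x$ be any point with $\Theta(x)=1/2$, and translate it to $0$. The function $\epsilon(r)=1/2-F(0,r)$ is nonnegative and nondecreasing. We claim that
$$
\epsilon(r)=O(r^j)\quad\text{for every }j. \tag{4.8}
$$

By Step 1 there are unit vectors $e(r)$ such that $\mu^{0,r}$, rotated to bring $e(r)$ to $e_p$, tends to $\mathcal L|_{\{z_p>0\}}$ as $r\to0$. We work in these rescaled coordinates and keep the letters $f,v,S,\Omega,U$. All constants are independent of small $r$. Put
$$
W(z)=f(z)+f(-z)-1,\qquad g=f*(\chi_s-\chi_{2s}).
$$
By monotonicity of $F$, we have $g\ge0$ on $S$.

As $r\to0$, $g$ converges locally in $C^1$ to a function of $z_p$ that vanishes at $0$. Its derivative is $s^{-1}\bar\chi(z_p/s)-(2s)^{-1}\bar\chi(z_p/2s)$, where $\bar\chi$ is the one-dimensional marginal of $\chi_1$. Fix $s$ so large that this is positive on $[-2,2]$. Set $L=4s+2$ and $\delta=\epsilon(Lr)$. Lemma 4.2 gives
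$$
\Big|\int\psi W\Big|\le C\delta\|\psi\|_{C^N}\qquad\text{for }\psi\text{ supported in }\overline{B(0,L)}. \tag{4.9}
$$
Since $g(z)+g(-z)=W*(\chi_s-\chi_{2s})(z)$, we have on $B(0,2)$
$$
\partial_pg\ge c,\qquad|\nabla g|\le C,\qquad|g(z)+g(-z)|\le C\delta. \tag{4.10}
$$

We now improve (4.9) to an $L^1$ bound. On $S\cap(-S)\cap B(0,2)$ we have $0\le g\le C\delta$, so this set has volume at most $C\delta$. Next, $W=v$ on $B(e_p,1/2)$ by (∗). So (4.9) and the Harnack inequality give
$$
v(e_p)\le C\delta. \tag{4.11}
$$
Since $d(e_p)\to1$, (4.6) yields $\int_{B(0,2)}v\le C\delta$. Finally,
$$
W^+(z)\le v(z)+v(-z)+\mathbf 1_{S\cap(-S)}(z),\qquad \int_{B(0,2)}W=-2^{p+1}\omega\,\epsilon(2r)\ge-C\delta.
$$
Together these give $\int_{B(0,2)}|W|\le C\delta$.

The negative part $W^-(z)$ vanishes if $z$ or $-z$ lies in $\Omega$. By (∗), within $B(0,2)$ it is carried by a band $|z_p|\le\eta(r)$, where $\eta(r)\to0$. Apply (4.1) at $0$ in the *normal* direction $e_p$, with a fixed nonzero $\phi$ supported in $[1,2]$:
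$$
-C\eta(r)\,\delta\le\int\phi(|z|)\,|\hat z_p|\,W(z)\,dz\le-2\kappa\int\phi(|z|)\,\epsilon(r|z|)\,dz\le-c\,\epsilon(r).
$$
Thus $\epsilon(r)\le C\eta(r)\,\epsilon(Lr)$, and iteration proves (4.8).

Return to the unscaled coordinates. By (4.11), $a(r)=v(re(r))$ is $O(r^j)$ for every $j$. On the other hand, $\mu^{0,r/2}$ is a dilate of $\mu^{0,r}$, so $e(r)-e(r/2)\to0$. By (∗) and the Harnack inequality, $a(r)\le Ca(r/2)$. Iterating this forces $a(r)=0$. Hence
$$
re(r)\in U\quad\text{for all small }r. \tag{4.12}
$$

**Step 5. The contradiction.** By Steps 2 and 4, $U$ is nonempty. Let $x$ be a point of $\overline U$ farthest from the origin. Since $U$ is open, and relatively closed in $\Omega$, we have $x\in\partial S$. Step 2 gives $\Theta(x)=1/2$, so Step 4 applies at $x$. We use its rescaled coordinates, in which $\delta=O(r^j)$ for every $j$.

The rescaled $U$ lies in a ball of radius $C/r$ with $0$ on its boundary. Since $p\ge2$, there is a unit vector $z_0$ tangent to this ball at $0$. For a small fixed $c$, the ball $B(z_0,cr)$ misses both $U$ and $-U$. By (4.10), it contains a point where $|g|\ge c'r$. Replacing that point by its negative if necessary, we find
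$$
z_1\notin U,\qquad|z_1|\le1.1,\qquad g(z_1)\ge c'r/2 .
$$

Let $\Gamma$ be the segment from $z_1$ to $z_1+e_p/2$. By (4.10), $g(-z)<0$ for all $z$ within a distance $c''r$ of $\Gamma$. For such $z$ we have $-z\notin S$, and so $W(z)=f(z)-1$.

Apply (4.9) to test functions of width $r$. Since $\delta r^{-N-p}\to0$, for any choice of $z_r\in\Gamma$ the measures $f(z_r+r\,\cdot)\mathcal L$ converge to $\mathcal L$ on $B(0,c'')$. By Lemma 4.4, $\Gamma\subset\Omega$ for small $r$.

Since $g(z_1)>0$, the last coordinate of $z_1$ is at least $-o(1)$. The upper endpoint of $\Gamma$ thus lies in $\{z_p>1/4\}\cap B(0,2)$. By (∗) this is a connected subset of $\Omega$, and it contains $e_p$, which belongs to $U$ by (4.12). As $U$ is a union of components of $\Omega$, we get $z_1\in U$. This is a contradiction. ∎

### Proof of Theorem 3.3

For $x\in S$ put
$$
A_e(h)=\frac1\kappa\int(f\mathbf 1_{\operatorname{int}S})(x+hu)\,|e\cdot u|\,d\sigma(u),\qquad A(h)=\int A_e(h)\,d\sigma(e).
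$$
Then $A(h)$ is the spherical mean of the density, and $F(x,h)=p\int_0^1A(rh)r^{p-1}dr$.

Suppose that $A_e(h)>F(x,h)$, and that $x+se\in S$ for small $s>0$. The function $f\mathbf 1_{\operatorname{int}S}$ is lower semicontinuous, so polar coordinates and Fatou's lemma give
$$
\liminf_{s\downarrow0}\frac{1-\theta(x,x+se,h)}{1-q(s/h)}\ge\frac{A_e(h)}{F(x,h)}>1 .
$$
Thus $h\in\mathcal R(f)$. For almost every $e$, one of $\pm e$ points into $S$. So $A(h)>F(x,h)$ also implies $h\in\mathcal R(f)$.

If $\Delta f(x)>0$ at an interior point, then $A(h)>F(x,h)$ for all small $h$, and we are done. We may therefore assume that $f$ is superharmonic.

Let $x\in\partial S$ have inward normal $\mathbf n$ and mean curvature $\mathcal H$, taken positive for a ball. Taylor expansion gives
$$
A(h)=\frac{f(x)}2+\beta h+o(h),\qquad F(x,h)=\frac{f(x)}2+\frac p{p+1}\beta h+o(h),
$$
where $\beta=\frac\kappa2\partial_{\mathbf n}f(x)-c_pf(x)\mathcal H$ and $c_p>0$. The curvature term comes from the band $|u\cdot\mathbf n|\le Ch$. In $A_{\mathbf n}$ this band carries an additional weight $O(h)$, so
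$$
A_{\mathbf n}(h)=\frac{f(x)}2+\frac{\partial_{\mathbf n}f(x)}{2p\kappa}\,h+o(h).
$$

If $f$ is not constant, take $x$ to be a minimum point. By the minimum principle and Hopf's lemma, $x\in\partial S$ and $\partial_{\mathbf n}f(x)>0$. If $f$ is constant, take $x$ farthest from the origin, so that $\mathcal H>0$ and $\beta<0$. In either case, for all small $h$, we have $A(h)>F(x,h)$ if $\beta>0$, and $A_{\mathbf n}(h)>F(x,h)$ if $\beta\le0$. ∎

### Proof of Theorem 3.4

By continuity and a finite covering of $J$, we may assume the following. There are $\gamma>0$ and disjoint balls $D_1,D_2$ of positive mass such that, for all $x\in D_1$, $y\in D_2$ and $h\in J$,
$$
|x-y|<h,\qquad\theta(x,y,h)\le q(t)-\gamma,\qquad\mu(B(x,h)\cup B(y,h))\ge\gamma .
$$
Fix a small $\varepsilon>0$. Intersections and unions of two balls form a Vapnik–Chervonenkis class. So, for large $n$ and with probability at least $1-e^{-cn}$, their empirical masses are all within $\varepsilon$ of the true ones. We work on this event.

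Call $X_l$ *isolated* if $B(X_l,\min J)$ contains at most $n_0$ sample points. Split a ball of mass at least $1-\varepsilon$ into finitely many cells of diameter less than $\min J$. Each cell contains at most $n_0$ isolated points. Hence there are at most $3\varepsilon n$ isolated points for large $n$.

Suppose no test rejects before step $k$. For non-isolated $X_i,X_l$, the weight entering step $k$ is then $\mathbf 1(|X_i-X_l|\le h_{k-1})$. Every pair of non-isolated points $X_i\in D_1$, $X_j\in D_2$ is tested, and $N_\wedge/n$ and $N_\vee/n$ are within $C\varepsilon$ of the population masses.

For small $\varepsilon$, this gives $N_\vee\ge\gamma n/2$ and $\tilde\theta\le q-\gamma/2$. By Pinsker's inequality, $N_\vee\mathcal K(\tilde\theta,q)\ge\gamma^3n/4$. There are at least $cn^2$ such pairs. Decreasing $c$ completes the proof. ∎

## 5 Conclusion

In dimension at least two, no density satisfies all the null hypotheses tested by AWC. The tests in the interior force the density to be superharmonic. The tests at the boundary then force it to be constant on a region, and do not allow that region to be bounded. A propagation theorem on the whole support therefore has to restrict the tests that are performed or change the comparison. For concave densities, Theorem 3.1(ii) provides a valid reference value. Whether the overlap statistic can be changed so as to keep its sensitivity to shallow holes, while accepting the uniform law on every convex body, is left open.

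## Appendix A. Technical proofs

*Proof of Lemma 4.4.* Let $\mu\in\mathcal G_{20}$, $x\in S$, $r\le1$ and $\delta>0$. Call $\mu$ **$\delta$-uniform at $(x,r)$** if, for some $c>0$,
$$
|F(y,h)-c|\le c\delta\qquad\text{for all }y\in S\cap B(x,10r),\ r\le h\le10r .
$$
In Steps 1–3, $\mu_k$ is any sequence that is $\delta_k$-uniform at $(0,1)$ with $c=1$, where $\delta_k\to0$. Its supports are denoted by $S_k$. Put $j=N+p+1$ and $\rho_k=\delta_k^{1/j}$.

**Step 1. For large $k$, every point of $B(0,6)$ is within $\rho_k$ of $S_k$.**

Suppose not. Since $0\in S_k$, along a subsequence some point of $B(0,6)$ is at distance exactly $\rho_k$ from $S_k$. Let $y_k\in S_k$ be nearest to it. Since $\mu_k(B(y_k,3))>\mu_k(B(y_k,2))$, there is $x_k\in S_k$ with $2\le|x_k-y_k|\le3$.

Rescale $\mu_k$ by $\rho_k$ around the three points $y_k$, $x_k$ and $2x_k-y_k$. For normalized test functions of width $\rho_k$, the error in Lemma 4.2 is $O(\delta_k\rho_k^{-N-p})=O(\rho_k)$. Applying that lemma with centers $x_k$ and $y_k$ shows that all three sequences are locally bounded. Their subsequential limits $\nu,\nu',\nu''$ are at most $2\mathcal L$.

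By monotonicity of $F$, both $\nu$ and $\nu'$ are nonzero. In particular, $\operatorname{supp}\nu'$ has positive volume. Each $\xi\in\operatorname{supp}\nu'$ is a limit of points $\xi_k$ with $x_k+\rho_k\xi_k\in S_k$. Lemma 4.2 with these centers gives
$$
\nu(A)+\nu''(2\xi-A)=2|A|\qquad\text{for all bounded Borel sets }A.
$$
So $\nu''$ is invariant under translation by $2(\xi-\xi')$ for all $\xi,\xi'\in\operatorname{supp}\nu'$. By Steinhaus's theorem these vectors fill a neighborhood of $0$. Hence $\nu''$, and therefore $\nu$, is a multiple of $\mathcal L$. But $\nu$ is nonzero and vanishes on a unit ball, a contradiction.

**Step 2. The distributions $V_k=(\mu_k-\mathcal L)/\delta_k$ are bounded on $B(0,2)$.**

Fix $\psi\in C_c^\infty(B(0,2))$ and put $G_k=(\mu_k-\mathcal L)*\psi$. On $B(0,2)$, these functions are bounded in $C^j$.

Fix a point $a$ with $|a|=10$. For $x\in S_k\cap B(a/2,1)$, put $y=2x-a\in B(0,2)$. The function $\psi(y-\cdot)$ is supported at distances between $2$ and $8$ from $x$. Its reflection about $x$ is $\psi(\cdot-a)$, which does not depend on $x$. So Lemma 4.2 gives $|G_k(y)-c_k|\le C\delta_k$, where $c_k$ is bounded and independent of $x$.

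By Step 1, these points $y$ are $4\rho_k$-dense in $B(0,2)$. Let $M_k=\sup_{B(0,2)}|G_k-c_k|$. The interpolation inequality $\|\nabla G\|_\infty\le C\|G\|_\infty^{1-1/j}\|G\|_{C^j}^{1/j}$ on the ball yields
$$
M_k\le C\delta_k+C\rho_kM_k^{1-1/j}.
$$
Since $\rho_k^j=\delta_k$, it follows that $M_k\le C\delta_k$. Thus, for each $\psi$, the oscillation of $V_k*\psi$ on $B(0,2)$ is bounded in $k$.

By uniformity, $|V_k*\chi_1(0)|\le1$. Hence $V_k*\chi_1$ is bounded on $B(0,2)$, and $V_k*\chi_1*\psi(0)$ is bounded. The latter is also an average of $V_k*\psi$ over $B(0,2)$. Therefore $V_k*\psi(0)$ is bounded, as claimed.

**Step 3. Improvement of uniformity.**

Along a subsequence, $V_k\to V$ as distributions on $B(0,2)$. Convolutions with a fixed test function then converge locally uniformly where they are defined.

On $S_k\cap B(0,2)$ we have $V_k*\Psi\le0$ for every test kernel $\Psi$. By monotonicity we also have $V_k*\chi_s\ge-1$ there for $s\le1$. By Step 1, both inequalities hold for $V$ wherever the convolutions are defined. Hence $V+1$ is a nonnegative measure that satisfies the hypothesis of Lemma 4.3, and $(V+1)*\chi_1(0)\le2$. The Hölder bound from that lemma gives
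$$
|V(z)-V(0)|\le C_0|z|^\alpha\qquad(|z|\le1/4),
$$
where $C_0$ depends only on $p$.

Choose $\gamma\le1/120$ with $C_0(30\gamma)^\alpha\le1/4$. For $y\in S_k\cap B(0,10\gamma)$ and $\gamma\le h\le10\gamma$, monotonicity gives
$$
\mu_k*\chi_{10\gamma}(y)\le F_k(y,h)\le\mu_k*\chi_{\gamma/2}(y).
$$
Therefore $|F_k(y,h)-1-\delta_kV(0)|\le\delta_k(1/4+o(1))$. So, along the subsequence, $\mu_k$ is eventually $\delta_k/2$-uniform at $(0,\gamma)$.

**Step 4. Iteration.**

The sequence above was arbitrary. After rescaling, we conclude that there is $\delta_0>0$ such that, for $\delta\le\delta_0$, $\delta$-uniformity at $(x,r)$ implies $\delta/2$-uniformity at $(x,\gamma r)$.

Suppose $\mu$ is $\delta_0$-uniform at $(x,r)$. Then it is $2^{-i}\delta_0$-uniform at $(x,\gamma^ir)$ for all $i$. By Step 1, every point of $B(x,6\gamma^ir)$ is within $o(\gamma^ir)$ of $S$. Consequently, no open ball disjoint from $S$ has $x$ on its boundary.

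Finally, let $\mu_k$ be as in the lemma and let $K\subset D$ be compact. Choose $r\le1$ so that the closed $30r$-neighborhood of $K$ lies in $D$. Then $F_k(y,h)\to c$ uniformly for $y$ within $15r$ of $K$ and $r\le h\le10r$.

For large $k$, every $z$ within $r$ of $K$ therefore has a nearest point $x\in S_k$ with $|x-z|<r$, and $\mu_k$ is $\delta_0$-uniform at $(x,r)$. If $z\ne x$, the ball $B(z,|z-x|)$ is disjoint from $S_k$ and has $x$ on its boundary, which is impossible. So $S_k$ contains the $r$-neighborhood of $K$. ∎
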